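# Transformers Can Compute Non-Conjugate Posterior Predictive Distributions in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) is trained to return a posterior predictive distribution (PPD) in one forward pass. Kang, Lee and Cheng (2026) constructed a transformer that does so for Gaussian process (GP) regression with known hyperparameters. Their depth bound is of order $n\log(1/\varepsilon)$ for context size $n$ and solver error $\varepsilon$, and they left hierarchical priors and non-Gaussian likelihoods open. We treat both extensions and reduce the depth to $\operatorname{polylog}(nd/\varepsilon)$ in every input dimension $d$, using polynomially many heads and token coordinates. The result covers Gaussian, logistic, binomial and Poisson observations, arbitrary designs, and any prior on a fixed number of bounded hyperparameters. Error is measured in total variation from the exact PPD, and is averaged over the labels in the non-Gaussian cases. The main ingredient is a parallel posterior sampler whose depth remains polylogarithmic when the condition number is of order $n$.

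## 1. Introduction

In-context learning lets a fixed network predict from examples supplied in its input. PFNs (Müller et al., 2022) use this ability for Bayesian prediction. They are pretrained on datasets simulated from a prior, and their population loss is minimized by the PPD. It is therefore natural to ask which PPDs a transformer of moderate depth can represent.

Kang, Lee and Cheng (2026, Theorem 4.1), henceforth KLC, answer this for GP regression with known kernel and noise variance. Their $L$ attention layers run a Richardson iteration, and an MLP converts the resulting two moments into $C$ bin probabilities. They prove

$$\operatorname{TV}(p_n,q_\vartheta)\lesssim e^{-(1-\rho)L}+\delta_{\rm MLP}+1/C+\varepsilon_{\rm tail}. \tag{1}$$

For their RBF kernel and Gaussian design, $1-\rho=O(1/n)$. The bound therefore needs depth at least linear in $n$. It also relies on conjugacy, since two moments do not determine a general PPD.

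Related constructions concern point prediction. Yan et al. (2026) implement preconditioned Richardson iteration for kernel regression. Young (2026) obtains the Chebyshev rate for the GP mean, and gives a lower bound based on polynomials in an attention matrix, a form our networks do not have. Fu et al. (2024) and Giannou et al. (2024) implement Newton iterations, the latter also for logistic regression. Such iterations find a mode, which does not determine the PPD of a non-Gaussian model.

Sampling does give the PPD. Picard iteration parallelizes Langevin dynamics (Shen and Lee, 2019; Anari, Chewi and Vuong, 2024; Zhou and Sugiyama, 2024). However, these round bounds grow at least linearly in the condition number, which can again be of order $n$.

**Contributions.**

1. We give a sampler of polylogarithmic depth for Bayesian generalized linear models with any bounded features, when the labels follow the model (Theorem 3.1).
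2. We extend (1) to hierarchical latent GPs, at polylogarithmic depth and with polynomial bounds on all other sizes (Theorem 4.1). We use the layer of KLC with more heads and wider tokens, the enlargement they propose for hierarchical priors.
3. We deduce that one set of weights of depth $L$ can serve all context sizes up to $\exp(L^{c})$, for a constant $c>0$ (Corollary 5.1).

## 2. Background and Problem Setup

**Notation.** One parameter $N$ bounds $n$, $d$, the number of bins $C$, and the inverse accuracy. Inputs lie in a set $\mathcal X\subseteq[-N,N]^d$. We write poly for $N^{O(1)}$ and polylog for $(\log N)^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$, uniformly over designs. Norms are Euclidean or operator norms, and $\|v\|_B^2=v^\top Bv$.

**Hierarchical latent GPs.** Let $\Pi$ be any distribution on $[0,1]^{d_\theta}$, with $d_\theta$ fixed. Draw $\theta\sim\Pi$ and $\phi\sim\operatorname{GP}(0,\kappa_\theta)$. The labels are then conditionally independent. Given $t=\phi(x_i)$, the label $y_i$ follows one of these laws.

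- **(G)** $\mathcal N(t,\sigma_\theta^2)$, where $\sigma_0\le\sigma_\theta\le1/\sigma_0$ for a constant $\sigma_0>0$.
- **(F)** A fixed exponential family $h(y)e^{yt-A(t)}$ on a finite set of at least two nonnegative integers. This includes logistic classification and binomial regression.
- **(P)** $\operatorname{Poisson}(e^t)$.

The PPD $p_n$ is the law of $y_{n+1}$ given $Y=(y_1,\dots,y_n)$ and $x_1,\dots,x_{n+1}$.

**Kernel assumption.** We assume $\kappa_\theta(x,x)\le\kappa_0$ on $\mathcal X$. Here $\kappa_0$ is a constant, except that in case (G) it may be poly. We also assume that, for every $\zeta\in(0,1/2)$, a Boolean circuit of size $(N/\zeta)^{O(1)}$ and depth $\log^{O(1)}(N/\zeta)$ returns $\kappa_\theta(x,x')$ and $\sigma^2_\theta$ within $\zeta$. It must do so from any $O(\log(N/\zeta))$-bit approximations of the coordinates of $\theta,x,x'$ with error at most $(\zeta/N)^{c_0}$, where $c_0$ is a constant.

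RBF and Matérn kernels qualify when their amplitude, lengthscale and noise level are Lipschitz in $\theta$ and range over a compact subset of $(0,\infty)$. The circuit computes $\|x-x'\|^2$ and consults a table. The linear kernel on a fixed ball also qualifies. Implicit constants depend only on the likelihood and the constants just introduced.

**Transformer architecture.** The context tokens are $z_j=(x_j,y_j,1,0,\dots,0)$, and the query token is $(x_{n+1},0,1,0,\dots,0)$. A layer with heads indexed by $e$ performs

$$z_j\ \leftarrow\ z_j+Sz_j+\sum_e\sum_{i=1}^{n+1}M^e_{ij}\exp\!\big(-\tfrac12\|K_ez_i-Q_ez_j\|^2\big)V_ez_i. \tag{2}$$

Each mask is one of the two used by KLC, namely $M_{ij}=1_{\{i\le n\}}$ or $M_{ij}=1_{\{i=n+1\}}$. There are no positional encodings and no feed-forward sublayers. A ReLU MLP with one hidden layer maps the final query token to $C$ logits, and their softmax defines $q_\vartheta$.

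In case (G), the bins divide $(a,b]\subseteq[-N,N]$ equally, and $q_\vartheta$ is constant on each bin. Otherwise the bins are the values $0,\dots,C-1$. The mass of $p_n$ outside the bins is $\varepsilon_{\rm tail}$.

## 3. Sampling the Latent Posterior in Parallel

**Weight-space model.** Factoring the Gram matrix turns case (F), with $\theta$ known, into

$$w\sim\mathcal N(0,I_p),\qquad p(y_i\mid w)=h(y_i)\exp\big(y_iu_i^\top w-A(u_i^\top w)\big). \tag{3}$$

Fix an integer $m\ge1$ and assume $\|u_i\|\le m$. Let $h$ be a probability mass function on at least two points of $\{0,\dots,m\}$, each of mass at least $1/N$. Since $A''$ and $A'''$ are central moments of the label,

$$0<A''\le m^2,\qquad |A'''|\le mA'',\qquad A''(t+s)\le e^{m|s|}A''(t). \tag{4}$$

For an index set $I$, the posterior given $y_I$ is $\pi_I\propto e^{-U_I}$, where

$$U_I(w)=\tfrac12\|w\|^2+\sum_{i\in I}\big(A(u_i^\top w)-y_iu_i^\top w\big),\qquad H_I(w):=\nabla^2U_I(w)=I_p+\sum_{i\in I}A''(u_i^\top w)u_iu_i^\top .$$

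**Half of the data supplies a preconditioner.** Let $w^0$ be a posterior draw given a random half of $I$. Individual curvatures $A''(u_i^\top w)$ can vary greatly between draws. Nevertheless, at typical draws from $\pi_I$, the matrix $H_I(w)$ is within polylogarithmic factors of $H_I(w^0)$ (Lemma B.1). The proof uses the symmetrization method of Huang and Tropp (2021). Recursing on halves follows Cohen et al. (2015) and the data tempering of Chopin (2002).

**Limiting the curvature.** Iterates that have not converged need not be typical, and the curvature there can be much larger. We split each likelihood gradient into pieces and admit pieces greedily under a spectral budget. The resulting step contracts towards the exact step at every typical point, from every starting point (Lemma B.2). Per-step reweighting has precedents in robust regression and sparse recovery (Cherapanamjeri et al., 2020; Kelner et al., 2022). Modifying a drift away from the bulk of the posterior also appears in Altmeyer (2022).

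Picard iteration with this step tracks a stationary Langevin path, which gives the following result.

**Theorem 3.1 (Parallel posterior sampling).** *There is a randomized Boolean circuit of size* poly *and depth* polylog *with the following property. Let $n,p\le N$, let $u_1,\dots,u_n$ be any vectors with $N$-bit entries and norms at most $m$, and draw $Y$ from (3). On input $(u_i,y_i)_{i\le n}$, the circuit returns $\hat w$. This output can be coupled with a vector $w$, whose law given $Y$ is the posterior, so that $\|\hat w-w\|\le1/N$ w.o.p. The implicit constants depend only on $m$.*

## 4. From Samples to PPD

**Unknown hyperparameters.** Weighting the hyperparameters requires their marginal likelihoods. Theorem 3.1 gives no guarantee at a hyperparameter that did not generate the data. We avoid needing one by multiplying approximate one-step predictions, as in Dawid's (1984) prequential factorization. Each product is a normalized joint law close to its own model. Their mixture is therefore close to the hierarchical model.

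**Attention evaluates the algorithm.** A head with $K=0$ that attends to the query acts as a Boolean gate in every token. A head with $K=Q=0$ sums over the context. These two operations suffice (Lemma B.3). Simulating parallel algorithms by transformers is an established method; see Sanford, Hsu and Telgarsky (2024).

**Theorem 4.1 (Transformer PPD approximation).** *For every model of Section 2 and all $d,C\le N$, there is a transformer (2) with $L=\operatorname{polylog}(N)$ layers whose token dimension, number of heads, MLP width and weight magnitudes are $\operatorname{poly}(N)$, such that the following holds for every $n\le N$ and every $x_1,\dots,x_{n+1}\in\mathcal X$.*

*(a) In cases (F) and (P), with $Y$ drawn from the model at this design,*

$$\mathrm E_Y\operatorname{TV}(p_n,q_\vartheta)\le\frac1N+\mathrm E_Y\,\varepsilon_{\rm tail}.$$

*In case (F) the last term is zero once the bins contain all label values.*

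*(b) In case (G), for every $Y\in[-N,N]^n$,*

$$\operatorname{TV}(p_n,q_\vartheta)\le\frac1N+\frac{b-a}{2\sigma_0C}+\varepsilon_{\rm tail}.$$

Part (a) is the main result. Its expectation is over the label distribution used in PFN pretraining. Part (b) covers the model of KLC when $\Pi$ is a point mass. It needs only Lemma B.3 and classical parallel linear algebra.

## 5. Generalizing Across Sample Sizes

At a fixed accuracy, (1) covers context sizes that grow linearly in $L$. Taking $N=\lceil\exp(L^c)\rceil$ in Theorem 4.1 gives a much larger range.

**Corollary 5.1.** *Fix the model, $d$, a bounded set $\mathcal X$, and the bins. There is $c>0$ such that, for all large $L$, one transformer of depth at most $L$ and size $\exp(O(L^c))$ satisfies the bounds of Theorem 4.1 for all $n\le\exp(L^c)$, with $1/N$ replaced by $\exp(-L^c)$.*

The growth of the condition number with $n$ therefore does not force polynomial depth on wide transformers, even with unnormalized attention.

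## 6. Discussion

The gains in depth and scope are paid for in width. KLC use one head and $d+4$ token coordinates, whereas we use polynomially many of each, and our exponents are large. Like (1), Theorem 4.1 is an existence result and does not describe what pretraining finds. We do not treat adversarial labels in part (a), non-canonical links such as the probit, or a growing number of hyperparameters.

## A. Parallel Primitives and Cited Inequalities

A computation is *shallow* if it has Boolean circuits of size poly and depth polylog. We may assume that $N$ is large. In Appendices B.1 and B.2, $c$ denotes a constant that depends only on $m$ and may change between occurrences.

**Arithmetic.** Iterated sums and products, division, sorting and matrix powers are shallow (Karp and Ramachandran, 1990). Power series with polynomially many terms then give the elementary functions on polynomially bounded ranges to accuracy $2^{-N}$. They also give $B^{-1}$, $B^{\pm1/2}$ and $\log\det B$ when the spectrum of $B$ lies in $[1/\mathrm{poly},\mathrm{poly}]$. The Box–Muller formula generates Gaussians from random bits to this accuracy w.o.p.

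**Packing programs** (Jain and Yao, 2011; Allen-Zhu, Lee and Orecchia, 2016). Consider

$$\max\Big\{\sum_jv_jz_j:\ z\ge0,\ \sum_jz_jP_j\preceq P\Big\},$$

where $v_j\ge0$, $P_j,P\succeq0$, and the instance has size poly. Finding a feasible point whose value is within any fixed factor greater than one of the optimum is shallow. Upper bounds on the $z_j$ can be included as diagonal blocks.

**Variance inequality** (Brascamp and Lieb, 1976). If $\pi\propto e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, then locally Lipschitz $f\in L^2(\pi)$ satisfy $\operatorname{Var}_\pi f\le\mathrm E_\pi[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$.

**Matrix series** (Tropp, 2012, Theorem 4.1). For fixed symmetric $p\times p$ matrices $X_i$ and independent uniform signs $\epsilon_i$,

$$\mathrm P\Big(\Big\|\sum_i\epsilon_iX_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2\|\sum_iX_i^2\|}\Big).$$

## B. Auxiliary Lemmas

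Fix an index set $I$, a point $w^0$, and a matrix $B\succeq I_p$. Call $w$ *$R$-regular* for $(w^0,B)$ if:

- **(R1)** $|u_i^\top w|\le R$ and $|u_i^\top w^0|\le R$ for all $i\in I$.
- **(R2)** $B\preceq R\,H_I(w)$.
- **(R3)** $\sum_{i\in I}\big(A''(u_i^\top w^0)+|A'(u_i^\top w)-A'(u_i^\top w^0)|\big)u_iu_i^\top\preceq R\,B$.

### B.1 Concentration of the Hessian

**Lemma B.1.** *Let $J$ retain each element of $I$ independently with probability $1/2$. Draw $y_J$ from (3), and then draw $w,w'$ independently from $\pi_J$. There is an integer $R=\Theta(\log^6N)$ such that w.o.p. the following holds. For all $w^0$ with $\|w^0-w'\|\le1$ and all $B$ with $H_I(w^0)\preceq B\preceq2H_I(w^0)$, the point $w$ is $R$-regular for $(w^0,B)$.*

*Proof.* Let $k$ be the least odd integer above $\log^2N$. Write $\|X\|_{(s)}=(\mathrm E\|X\|^s)^{1/s}$, with expectation over all the randomness. Write $\mathrm E_J$ for expectation given $(J,y_J)$.

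**Step 1 (Subsampling).** Let $\lambda(w)$ be the least number with $H_I(w)\preceq\lambda(w)H_J(w)$. After averaging over $y_J$, the vector $w$ is standard Gaussian and independent of $J$. Condition on $w$, fix $t>0$, and set

$$\Omega=H_I(w)+tI_p,\qquad X_i=A''(u_i^\top w)\,\Omega^{-1/2}u_iu_i^\top\Omega^{-1/2}.$$

Then $\sum_iX_i^2\preceq(m^4/t)I_p$. Write $1_{\{i\in J\}}=(1+\epsilon_i)/2$. Except with probability $2pe^{-t/(8m^4)}$, we have $\|\sum_i\epsilon_iX_i\|\le1/2$, and hence

$$(1+t)H_J\succeq H_J+tI_p\succeq\Omega/4\succeq H_I/4.$$

Integrating this tail bound gives $\|\lambda(w)\|_{(2k)}\le ck$.

**Step 2 (A self-bounding inequality).** For a number $\nu\ge1$ chosen below, put

$$\Sigma=\mathrm E_JH_I(w)+\nu I_p,\qquad P_i=\Sigma^{-1/2}u_iu_i^\top\Sigma^{-1/2},\qquad F_0(w)=\sum_{i\in I}A''(u_i^\top w)P_i .$$

Then $P_i^2\preceq(m^2/\nu)P_i$ and $\mathrm E_JF_0\preceq I_p$. Consider any $F(w)=\sum_{i\in I}\psi_i(u_i^\top w)P_i$, where the $\psi_i$ are bounded Lipschitz functions with $|\psi_i'|\le mA''$ almost everywhere. They may depend on $(J,y_J)$. By (4), $F_0$ has this form.

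Sum the squares of the derivatives of $F$ along the columns of $H_J(w)^{-1/2}$. The result is

$$\Gamma(w)=\sum_{i,j}\psi_i'\psi_j'\,(u_i^\top H_J^{-1}u_j)\,P_iP_j .$$

Write $A_i''=A''(u_i^\top w)$. The matrix with entries $(A_i''A_j'')^{1/2}u_i^\top H_J^{-1}u_j$ has norm $\|H_J^{-1/2}(H_I-I_p)H_J^{-1/2}\|\le\lambda(w)$. Therefore

$$\Gamma(w)\preceq\lambda(w)\sum_i\frac{(\psi_i')^2}{A_i''}P_i^2\preceq\frac{m^4}{\nu}\lambda(w)F_0(w). \tag{5}$$

Let $\Xi=F(w)-F(w')$. Since $k$ is odd, symmetry gives $\mathrm E_J\Xi^k=0$. Every directional derivative satisfies

$$\|\partial(\Xi^k)\|_{\rm F}^2\le k^2\operatorname{tr}\big((\partial\Xi)^2\Xi^{2k-2}\big).$$

To see this, diagonalize $\Xi$ and use $\big(\frac{x^k-y^k}{x-y}\big)^2\le\frac{k^2}2(x^{2k-2}+y^{2k-2})$, which follows from Jensen's inequality and convexity. Now apply the variance inequality for $\pi_J\otimes\pi_J$ to each entry of $\Xi^k$, and sum:

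$$\mathrm E\operatorname{tr}\Xi^{2k}\le k^2\,\mathrm E\operatorname{tr}\big((\Gamma(w)+\Gamma(w'))\Xi^{2k-2}\big).$$

Hölder's inequality gives $(\mathrm E\operatorname{tr}\Xi^{2k})^{1/k}\le2k^2p^{1/k}\|\Gamma\|_{(k)}$. By Jensen's inequality, (5), Cauchy–Schwarz and Step 1,

$$\|F-\mathrm E_JF\|_{(2k)}^2\le\frac{ck^3}{\nu}\|F_0\|_{(2k)}.$$

Choose $\nu=\Theta(k^3)$ so that the coefficient is at most $1/200$. Taking $F=F_0$ shows that $x=\|F_0\|_{(2k)}$ satisfies $x\le1+\sqrt{x/200}$, so $x\le2$. Thus every admissible $F$ has $\|F-\mathrm E_JF\|_{(2k)}\le1/10$. By Markov's inequality,

$$\mathrm P\big(\|F(w)-\mathrm E_JF\|>1/2\big)\le5^{-2k}. \tag{6}$$

**Step 3 (Regularity).** Apply (6) to $F_0$ and use $H_I\succeq I_p$. W.o.p., at both $w$ and $w'$,

$$\Sigma/(2+2\nu)\preceq H_I\preceq3\Sigma/2. \tag{7}$$

Next take $\psi_i(t)=|A'(t)-A'(\mu_i)|$, where $\mu_i=\mathrm E_Ju_i^\top w$. Put $\xi=u_i^\top w-\mu_i$. Every exponential tilt of $\pi_J$ has covariance at most $I_p$ by the variance inequality, so $\mathrm E_Je^{s\xi}\le e^{s^2m^2/2}$ for all real $s$. By (4),

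$$\mathrm E_J\psi_i(u_i^\top w)\le A''(\mu_i)\,\mathrm E_J\big[|\xi|e^{m|\xi|}\big]\le cA''(\mu_i),\qquad \mathrm E_JA''(u_i^\top w)\ge e^{-m^2}A''(\mu_i).$$

Hence $\mathrm E_JF\preceq cI_p$. Applying (6) at $w$ and $w'$ gives, w.o.p.,

$$\sum_i|A'(u_i^\top w)-A'(u_i^\top w')|\,u_iu_i^\top\preceq c\Sigma. \tag{8}$$

Replacing $w'$ by $w^0$ changes each $A''$ by at most a constant factor. It changes each $A'$ by at most $cA''(u_i^\top w')$. So (7) and (8) give (R2) and (R3) with $R=\lceil c\nu\rceil$. Finally, (R1) holds w.o.p. because $w$ and $w'$ are marginally standard Gaussian. ∎

### B.2 A Globally Contracting Step

Given an integer $R\ge1$ and a sufficiently large constant $c$, choose

$$R_1=\lceil cR\rceil,\qquad\alpha=\frac{e^{-m}}{R(2R+1)},\qquad T=\lceil32R_1/\alpha\rceil,\qquad\eta=\frac1{4TR_1}.$$

Let $\Phi^*(w)=w-\eta B^{-1}\nabla U_I(w)$ be the exact preconditioned gradient step.

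**Construction.** Put $f_i^0=u_i^\top w^0$. A *piece* is a pair $j=(i,l)$ with $i\in I$ and $l\in\{-R,\dots,R-1\}$, and we write $u_j=u_i$. By (4), we can fix a rational $\beta_j$ with

$$\max_{[l,l+1]}A''\le\beta_j\le2e^m\min_{[l,l+1]}A''.$$

Define the nondecreasing, $\beta_j$-Lipschitz function

$$g_j(t)=\int_{f_i^0}^t\Big(A''(s)1_{\{l\le s\le l+1\}}+\beta_j1_{\{|s|>R\}}\Big)ds.$$

Given $w$, set $v_j=g_j(u_j^\top w)^2/\beta_j$ and $\omega^0=0$. For $t=0,\dots,2T-1$, find a feasible $z^t$ attaining at least half the optimum of

$$\max\sum_jv_jz_j\quad\text{subject to}\quad0\le z_j\le1-\omega_j^t,\qquad\sum_jz_j\beta_ju_ju_j^\top\preceq R_1B, \tag{9}$$

and put $\omega^{t+1}=\omega^t+z^t$. With $\omega=\omega^{2T}$, define

$$\Psi(w)=w+\sum_{i\in I}(A'(f_i^0)-y_i)u_i+\sum_j\omega_jg_j(u_j^\top w)u_j,\qquad\Phi(w)=w-\eta B^{-1}\Psi(w).$$

**Lemma B.2.** *For every $w\in\mathbb R^p$ and every $R$-regular $w^*$,*

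$$\|\Phi(w)-\Phi^*(w^*)\|_B\le(1-T^{-2})\|w-w^*\|_B+2^{-T/2}\|w^*-w^0\|_B. \tag{10}$$

*Proof.* Write $\delta=w-w^*$ and $f_i^*=u_i^\top w^*$. Let $\mathcal S$ consist of the pieces $(i,l)$ for which $[l,l+1]$ is at distance at most $1$ from the segment between $f_i^0$ and $f_i^*$. By (R1),

$$g_{(i,l)}(f_i^*)=0\ \text{ for }(i,l)\notin\mathcal S,\qquad\sum_lg_{(i,l)}(f_i^*)=A'(f_i^*)-A'(f_i^0). \tag{11}$$

**Step 1 (The needed pieces fit in one budget).** For fixed $i$, the intervals in $\mathcal S$ lie in the segment enlarged by $2$ at each end. Also $A''(f_i^*)\le A''(f_i^0)+m|A'(f_i^*)-A'(f_i^0)|$ by (4). Integrating $A''$ over the enlarged segment gives

$$\sum_{l:(i,l)\in\mathcal S}\beta_{(i,l)}\le c\big(A''(f_i^0)+|A'(f_i^*)-A'(f_i^0)|\big).$$

This fixes the constant in $R_1$, and (R3) yields

$$\sum_{j\in\mathcal S}\beta_ju_ju_j^\top\preceq R_1B. \tag{12}$$

**Step 2 (A well-conditioned secant matrix).** Set $\bar\omega_j=1$ on $\mathcal S$ and $\bar\omega_j=\omega_j$ elsewhere. Let $s_j\in[0,\beta_j]$ be the secant slope of $g_j$ between $u_j^\top w^*$ and $u_j^\top w$. If these points coincide, take $s_j=\beta_j$. By (11),

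$$\Psi(w)-\nabla U_I(w^*)=\bar H\delta-r, \tag{13}$$

where

$$\bar H=I_p+\sum_j\bar\omega_js_ju_ju_j^\top,\qquad r=\sum_{j\in\mathcal S}(1-\omega_j)g_j(u_j^\top w)u_j.$$

By (9) and (12), $\bar H\preceq(1+(2T+1)R_1)B\preceq B/\eta$.

For a lower bound, fix $i$ and consider $\sum_{l:(i,l)\in\mathcal S}g_{(i,l)}$. Its derivative is nonnegative. It is at least $e^{-m}A''(f_i^*)$ almost everywhere within distance $1$ of $f_i^*$, and also outside $[-R,R]$. An interval of length $x$ with endpoint $f_i^*$ meets these regions in length at least

$$\max\{\min(x,1),\,x-2R\}\ge x/(2R+1).$$

So the secant slope of the sum is at least $e^{-m}A''(f_i^*)/(2R+1)$. Together with (R2), this proves

$$\alpha B\preceq\bar H\preceq B/\eta. \tag{14}$$

**Step 3 (The omitted pieces are small).** Define

$$D_t=\sum_{j\in\mathcal S}(1-\omega_j^t)v_j,\qquad o_t=\sum_{j\notin\mathcal S}z_j^tv_j.$$

By (12), $z_j=(1-\omega_j^t)1_{\{j\in\mathcal S\}}$ is feasible in (9), and its value is $D_t$. The chosen point has value $D_t-D_{t+1}+o_t$. Hence $D_{t+1}\le D_t/2+o_t$.

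For $j\notin\mathcal S$, (11) gives $v_j=s_j^2(u_j^\top\delta)^2/\beta_j\le s_j(u_j^\top\delta)^2$. Therefore $\sum_to_t\le\|\delta\|_{\bar H}^2$. Unroll the recursion and sum over $T<t\le2T$. Since $D_t$ is nonincreasing,

$$TD_{2T}\le2^{-T}D_0+2\|\delta\|_{\bar H}^2.$$

Because $g_j(f_i^0)=0$, (12) gives $D_0\le R_1\|w-w^0\|_B^2$. Cauchy–Schwarz and (12) give $\|r\|_{B^{-1}}^2\le R_1D_{2T}$. As $2R_1/T\le\alpha/16$, we obtain

$$\|r\|_{B^{-1}}\le\frac{\sqrt\alpha}4\|\delta\|_{\bar H}+R_12^{-T/2}\|w-w^0\|_B. \tag{15}$$

**Step 4 (Contraction).** The upper bound in (14) gives $\|\delta-\eta B^{-1}\bar H\delta\|_B^2\le\|\delta\|_B^2-\eta\|\delta\|_{\bar H}^2$. Taking square roots and using the lower bound,

$$\|\delta-\eta B^{-1}\bar H\delta\|_B\le\|\delta\|_B-\frac{\eta\sqrt\alpha}2\|\delta\|_{\bar H}.$$

Combining this with (13) and (15) yields

$$\|\Phi(w)-\Phi^*(w^*)\|_B\le(1-\eta\alpha/4)\|\delta\|_B+2^{-T/2}\big(\|\delta\|_B+\|w^*-w^0\|_B\big).$$

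Finally, $\eta\alpha/4\ge2T^{-2}$, and $2^{-T/2}\le T^{-2}$ because $T\ge16$. ∎

**Finite precision.** Suppose $R$ is polylog, and $w,w^0,B$ are rational with polynomial bit length and norm. Then $\Phi$ is shallow, since it solves $2T$ packing programs. Compute $g_j$ and $v_j$ within $2^{-N}$, and round each $z^t$ down to a multiple of $2^{-N}$. The constraints in (9) still hold exactly. The recursion for $D_t$ gains an additive term $\mathrm{poly}\cdot2^{-N}$, so (10) gains only $\mathrm{poly}\cdot2^{-N/2}$.

### B.3 Attention Evaluates Shallow Circuits

**Lemma B.3.** *Let $\varepsilon,\zeta\ge1/\mathrm{poly}$, and restrict all input numbers to a range of polynomial length. Let $\mathcal A$ be a shallow randomized circuit that maps a rounded context of size $n\le N$ and a rounded query to a probability vector of length $C\le N$.*

*There are a finite list of coordinatewise rounding maps, each of error at most $\zeta$, and a transformer with the size bounds of Theorem 4.1, with the following property. On every input, its bin probabilities are within $O(\varepsilon)$ in $\ell_1$ of the mean output of $\mathcal A$. The mean is over the random bits, a uniform rounding map from the list, and a uniform permutation of the context.*

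*Proof.* **Step 1 (One sum suffices).** Fix a rounding map, so that each pair $(x_i,y_i)$ becomes a bit string. Hash the strings by a random linear map over $\mathbb F_2$ into $\Theta(N^2/\varepsilon)$ buckets. Distinct strings avoid collisions except with probability $O(\varepsilon)$.

Each token emits a binary vector. The block for its bucket holds a $1$ followed by its string, and all other blocks are zero. Absent collisions, the sum of these vectors reveals each string and its multiplicity. A shallow circuit lists this multiset using prefix sums, sorts it by independent random keys, and applies $\mathcal A$. With $O(\log N)$-bit keys, ties have probability $O(\varepsilon)$. The expected output is thus within $O(\varepsilon)$ of the mean over permutations and random bits.

There are $2^{\rm poly}$ rounded inputs. By Hoeffding's inequality and a union bound, the average over some fixed list of polynomially many seeds is within $\varepsilon$ of this expectation on all of them (Adleman's argument). We now have a deterministic computation with three stages: a tokenwise circuit, one sum over the context, and a circuit at the query.

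**Step 2 (Gates and interval tests).** Take a head with the query mask, $K=0$, and one nonzero row in $Q$. Let $V$ send the constant coordinate to an unused coordinate. This head writes $\exp(-(v^\top z_j)^2)$ in every token $j$, for any chosen vector $v$. We take $S=0$ throughout.

Fix a small inverse polynomial $\tau\le\varepsilon/(4N)$. Read values in $[0,\tau]$ as false and values at least $1/3$ as true. The function

$$(s,s')\mapsto\exp\big(-9\log(1/\tau)(s+s')^2\big)$$

is at most $\tau$ if either input is true. It is at least $1-36\tau^2\log(1/\tau)\ge1-\tau$ if both are false. One head therefore implements a NOR gate, and errors do not accumulate.

To test whether a number $t$ lies in an interval, sum $\exp(-(t-g)^2/\mu^2)$ over the points $g$ of a $\mu$-net of the interval. The sum is at least $e^{-1}>1/3$ inside the interval. It is at most $\tau$ beyond any prescribed inverse-polynomial margin, provided $\mu$ is a small enough inverse polynomial. Thus one layer locates $t$ in a partition into polynomially many intervals, whenever $t$ keeps that margin from the endpoints.

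A head with the context mask and $K=Q=0$ computes the sum in Step 1. Each coordinate is within $N\tau\le1/4$ of the correct integer, which interval tests then recover.

**Step 3 (Real inputs and logits).** Assume $\zeta$ is a power of two, and choose a power of two $n_1=\Theta(CN^2/\varepsilon)$. Use $n_1$ rounding grids of mesh $\zeta$, shifted by multiples of $\zeta/n_1$, and run one copy of the network for each. An input number is within $\zeta/(3n_1)$ of an endpoint for at most one grid. So all but $(N+1)^2$ copies work correctly.

Read each output probability as a binary expansion whose digits are NOR outputs. It lies in $[0,2]$ even in a faulty copy. The average $\tilde q$ of the copies is therefore within $O(\varepsilon)$ of the required mean in $\ell_1$.

The MLP forms each $\tilde q_c$ linearly. It then applies a piecewise linear interpolant of $\log(\cdot+\varepsilon/C)$ on $[0,2]$ with error at most $\varepsilon$. This needs polynomial width and weights. The softmax of these logits is within $O(\varepsilon)$ of $\tilde q$. ∎

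## C. Proof of Main Theorems

### C.1 Proof of Theorem 3.1

Starting from $\{1,\dots,n\}$, take a random half $\lceil\log^2N\rceil$ times. The last set is empty w.o.p., and its posterior is $\mathcal N(0,I_p)$. We work back through the sets.

Consider consecutive sets $J\subseteq I$. Suppose the previous output $w^0$ is coupled with a vector $w'$ whose law, given all the sets and labels, is $\pi_J$. We construct the corresponding pair for $I$. Compute a rational $B$ with $H_I(w^0)\preceq B\preceq2H_I(w^0)$, so that $I_p\preceq B\preceq\mathrm{poly}\cdot I_p$. Take $R$ from Lemma B.1 and $T,\eta,\Phi$ from Appendix B.2. Note that $\log^2N\le T\le\mathrm{polylog}$.

**Step 1 (A stationary reference path).** Given everything so far, start the diffusion

$$dX=-\eta B^{-1}\nabla U_I(X)\,d\tau+\sqrt{2\eta}\,B^{-1/2}dW$$

from a fresh draw of its invariant law $\pi_I$. Let $X_t$ be its value at time $t\Delta$, for integers $0\le t\le T^3/\Delta$. Here $1/\Delta$ is a polynomially large integer chosen below.

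Given the sets and labels, $(w',X_t)$ has law $\pi_J\otimes\pi_I$. After averaging over the labels outside $J$, it has law $\pi_J\otimes\pi_J$. Apply Lemma B.1 with a union bound over $t$. W.o.p., if $\|w^0-w'\|\le1/N$, then every $X_t$ is $R$-regular.

Let $\xi_t$ be the Gaussian increment of the noise term over one step. Then

$$X_{t+1}=(1-\Delta)X_t+\Delta\Phi^*(X_t)+\xi_t+\rho_t,$$

where $\rho_t$ is the integral of $-\eta B^{-1}(\nabla U_I(X)-\nabla U_I(X_t))$ over that step.

The gradient is poly-Lipschitz, and $\|\nabla U_I(w)\|\le\|w\|+Nm^2$. At every time, $X$ is marginally standard Gaussian. With $k$ as in Lemma B.1, Minkowski's inequality bounds the $L^{2k}$ norm of the displacement within a step by $\mathrm{poly}\cdot\Delta^{1/2}$. Hence $\|\rho_t\|_{(2k)}\le\mathrm{poly}\cdot\Delta^{3/2}$, with a polynomial that does not depend on $\Delta$.

Choose $\Delta$ so that $\|\rho_t\|_B$ has $L^{2k}$ norm at most $\Delta N^{-2}/2$. By Markov's inequality, w.o.p. $\|\rho_t\|_B\le\Delta N^{-2}$ for all $t$. Also w.o.p., $\|w'\|_B$ and $D=\max_t\|X_t\|_B$ are polynomially bounded.

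**Step 2 (Picard iteration).** The circuit generates the $\xi_t$, sets $\hat X^0_t=\hat X^s_0=0$, and computes

$$\hat X^{s+1}_{t+1}=(1-\Delta)\hat X^{s+1}_t+\Delta\Phi(\hat X^s_t)+\xi_t,\qquad0\le s<T^3.$$

For each $s$, the evaluations of $\Phi$ run in parallel, and the recursion in $t$ is an explicit weighted sum. The whole computation is therefore shallow.

Put $e^s_t=\|\hat X^s_t-X_t\|_B$ and $\gamma=T^{-2}$. Suppose $\|w^0-w'\|\le1/N$ and the events of Step 1 hold. Lemma B.2 gives

$$e^{s+1}_{t+1}\le(1-\Delta)e^{s+1}_t+\Delta(1-\gamma)e^s_t+2\Delta N^{-2}.$$

The last term absorbs $\rho_t$, the last term of (10), and rounding. Since $e^0_t,e^s_0\le D$, induction gives

$$e^s_t\le D(1-\gamma)^s+D(1-\gamma\Delta)^t+2N^{-2}/\gamma.$$

The same induction keeps the iterates polynomially bounded, as the precision estimate requires. At $s=T^3$ and $t=T^3/\Delta$, the error is at most $2De^{-T}+2T^2N^{-2}\le1/N$.

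The circuit returns this iterate, which we couple with the endpoint of the reference path. Since $B\succeq I_p$, their Euclidean distance is also at most $1/N$. Each level adds $N^{-\omega(1)}$ to the failure probability, and there are polylog levels. ∎

### C.2 Proof of Theorem 4.1

Let $\varepsilon$ be a sufficiently small constant multiple of $1/N$. By Lemma B.3 and convexity of TV, it suffices to construct a shallow randomized circuit that meets the stated bounds with $O(\varepsilon)$ in place of $1/N$. It must do so for every fixed ordering of the context and every sufficiently fine rounding.

Fix an inverse polynomial $\zeta$, chosen below. Partition $[0,1]^{d_\theta}$ into polynomially many small cubes $g$. Let $G_\theta$ be the Gram matrix of all $n+1$ inputs. By the kernel assumption, the circuit can compute symmetric matrices $\hat G_g$ with $\|\hat G_g-G_\theta\|\le\zeta$ for all $\theta\in g$.

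**Part (a).** Let $P$ be the joint law of $y_1,\dots,y_{n+1}$ at the given design. Integer labels are recovered exactly from their rounded values.

**Step 1 (A finite alphabet).** In case (P), replace $\operatorname{Poisson}(e^t)$ by $\operatorname{Binomial}(n_0,\varpi)$, where $\varpi=e^t/(n_0+e^t)$. The usual Poisson coupling bounds their TV distance by

$$n_0\varpi^2+|n_0\varpi-e^t|\le2e^{2t}/n_0.$$

Since $\mathrm Ee^{2\phi(x)}\le e^{2\kappa_0}$, a polynomial $n_0$ changes $P$ by at most $\varepsilon$. In particular, some label exceeds $n_0$ with probability at most $\varepsilon$. The network's output on that event may be arbitrary.

To call the sampler, expand each count $y_i$ into $n_0$ bits with $y_i$ ones, in random order. Under the binomial model, these bits follow (3) with a repeated feature vector and $h(1)/h(0)=1/n_0$. Sorting $N$-bit random keys produces the order with error $N^{-\omega(1)}$.

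In both cases, the likelihood $p(\cdot\mid t)$ now has an alphabet of polynomial size and is poly-Lipschitz in $t$ for TV.

**Step 2 (Features).** For each $g$, let $u_1,\dots,u_{n+1}$ be the columns of $(\hat G_g+2\zeta I_{n+1})^{1/2}$, finely rounded. Their norms are at most $\sqrt{\kappa_0}+1$. Let $P_g$ be the label law with latent values $u_i^\top w$, where $w$ is standard Gaussian.

Positive semidefinite matrices satisfy $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$. Thus $\mathrm E|u_i^\top w-(G_\theta^{1/2}w)_i|=O(\sqrt\zeta)$ for $\theta\in g$. For a small enough inverse polynomial $\zeta$,

$$\operatorname{TV}\Big(P,\sum_g\Pi(g)P_g\Big)\le2\varepsilon. \tag{16}$$

**Step 3 (One-step predictions).** For all $g$ and $i\le n+1$ in parallel, apply Theorem 3.1 to the first $i-1$ observations, with $N$ replaced by a large polynomial. Make polynomially many independent runs. Average $p(\cdot\mid u_i^\top\hat w)$ over the runs, and round the average to a strictly positive probability vector $q_{g,i}(\cdot\mid y_{<i})$.

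The coupling in Theorem 3.1 and the variance bound for a sample mean give

$$\mathrm E\operatorname{TV}\big(P_g(y_i\in\cdot\mid y_{<i}),\,q_{g,i}(\cdot\mid y_{<i})\big)\le\frac{\varepsilon}{N+1}.$$

The expectation is over the random bits and $y_{<i}\sim P_g$.

For every value of the random bits, $\hat P_g=\prod_iq_{g,i}$ is a probability law. Coupling the labels one at a time gives $\mathrm E\operatorname{TV}(P_g,\hat P_g)\le\varepsilon$. Let $\hat P$ be the mixture of the $\hat P_g$, with rational weights within $\varepsilon$ of $(\Pi(g))_g$ in $\ell_1$. By (16), $\mathrm E\operatorname{TV}(P,\hat P)=O(\varepsilon)$.

**Step 4 (Conditioning).** The circuit computes $\hat P(y_{n+1}\in\cdot\mid Y)$ by sums, products and division. The triangle inequality gives

$$P(Y)\,|P(y\mid Y)-\hat P(y\mid Y)|\le|P(Y,y)-\hat P(Y,y)|+|P(Y)-\hat P(Y)|\,\hat P(y\mid Y).$$

Summing over $Y$ and $y$ yields

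$$\mathrm E_Y\operatorname{TV}\big(p_n,\hat P(\cdot\mid Y)\big)\le2\operatorname{TV}(P,\hat P).$$

Finally, move all mass outside the bins to the last bin. This map does not increase TV between distributions, and it moves $p_n$ by $\varepsilon_{\rm tail}$. Part (a) follows.

**Part (b).** Let $\xi_c$ be the bin midpoints. Then

$$p_n(\xi_c)\ \propto\ \int\mathcal N\big((Y,\xi_c);\,0,\,G_\theta+\sigma_\theta^2I_{n+1}\big)\,\Pi(d\theta).$$

Consider arguments in $[-N-1,N+1]^{n+1}$ and covariances with spectrum in $[\sigma_0^2/2,\mathrm{poly}]$. On this set, the Gaussian log density is polynomially bounded and poly-Lipschitz. With $\zeta$ and the rounding error small enough, a shallow circuit therefore computes it within $\varepsilon$, simultaneously for all $\theta\in g$.

The bound on the log density lets us discard cubes of prior mass below $e^{-\rm poly}$, at a relative cost of $\varepsilon$. For the remaining cubes, add $\log\Pi(g)$, exponentiate, sum and normalize. This gives the vector with entries $p_n(\xi_c)/\sum_{c'}p_n(\xi_{c'})$ within $O(\varepsilon)$ in $\ell_1$.

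Let $\bar p$ equal $p_n(\xi_c)$ on bin $c$ and zero outside $(a,b]$. The PPD is a mixture of Gaussians with variances at least $\sigma_0^2$, so $\int|p_n'|\le1/\sigma_0$. Hence

$$\|p_n-\bar p\|_1\le\frac{b-a}{2C}\int|p_n'|+\varepsilon_{\rm tail}\le\frac{b-a}{2\sigma_0C}+\varepsilon_{\rm tail}.$$

Normalizing $\bar p$ moves it by $|1-\|\bar p\|_1|\le\|p_n-\bar p\|_1$ in $L^1$. Therefore $\operatorname{TV}(p_n,\bar p/\|\bar p\|_1)\le\|p_n-\bar p\|_1$, which proves part (b). ∎
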